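# Privacy from Dropouts in Decentralized Learning with Zero-Sum Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In Zip-DL, each node masks its messages with noise that sums to zero over its closed neighborhood. When a neighbor drops out, its share is lost and the cancellation fails. This has been treated as a defect. We ask what it does to privacy, and find that at a fixed privacy budget an unreliable network can be $n$ times more accurate than a reliable one. Let $\ell$ be the rate at which shares are lost. On every 2-connected regular graph of bounded degree, for $\ell\ge n^{-2}$ and long enough runs, we determine the privacy-utility tradeoff up to constants. The error equals that of local differential privacy divided by the *crowd*, the expected number of nodes whose random walk reaches the victim within time about $1/\ell$. The privacy guarantee covers all smooth losses, including nonconvex ones. In particular, *(i)* without dropouts the local models are no more accurate than under local privacy, *(ii)* dropouts at rate $n^{-2}$ give the accuracy of a trusted curator, and *(iii)* a one-line local rule keeps that accuracy when half of the nodes are offline in each round, even on a ring.

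## 1 Introduction

In decentralized learning (DL), nodes alternate gradient steps on their own data with averaging steps among neighbors. The exchanged models reveal information about the data. Protecting each message by local differential privacy (LDP) costs a factor $n$ in squared error compared with a trusted curator.

Biswas et al. [1] proposed Zip-DL to reduce this cost. A node sends a differently perturbed model to each neighbor and to itself, and the perturbations sum to zero. No coordination is needed, and there is one communication round per gradient step. Their privacy bound concerns failure-free runs, assumes that gradients at Gaussian inputs are Gaussian, and grows exponentially with the number of rounds $T$. They study dropouts experimentally and conjecture that they add a $1/T$ term to the convergence rate.

We ask the complementary question: **what do dropouts do to the privacy of Zip-DL?** The question is particular to this algorithm. Protocols such as GOPA [13] and DECOR [2] add independent noise to protect the network average. Zip-DL adds none, so lost shares are the only noise ever injected into that average. They are lost at random places and times, mostly far from the victim, and in most rounds there may be none.

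**Table 1: Guarantees for cancelling noise.**

| Approach | Task | Privacy analysis with dropouts | Curator-level error |
|---|---|---|---|
| Zip-DL [1] | training | no | not shown |
| DECOR [2] | training | no | on a fixed connected graph |
| GOPA [13] | one average | yes | if online honest nodes are connected |
| IncA [14] | one average | yes | without permanent dropouts |
| **This work** | training | yes, tight | even if disconnected in every round |

We make the following contributions.

- For any dropout schedule and any losses, we bound the privacy loss by effective resistances between the victim and the lost shares (Theorem 5.3). A single crashed node makes the loss linear in $T$.
- For random dropouts these resistances are often infinite. We show that the loss per round is nevertheless governed by the resistance of the *averaged* network, and we prove a matching lower bound (Theorems 5.4 and 5.5).
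- We prove the convergence conjecture of [1] for independent dropouts on regular graphs, with the exact order in the dropout rate (Theorem 4.2).
- We combine these results into the privacy-utility tradeoff (Theorem 6.1).

Section 2 gives the setting and Section 3 the algorithm. Sections 4 and 5 treat convergence and privacy, and Section 6 their tradeoff. Section 7 discusses related work and Section 8 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Decentralized learning

The $n$ nodes form a connected regular graph $\mathcal G$. Each closed neighborhood $\Gamma_j$ has size $k\ge3$, and the gossip weights are $1/k$. All nodes start from the same public model in $\mathbb R^d$. In round $t\in\{0,\dots,T-1\}$, node $j$ uses the loss $F_j^t=F_j(\cdot\,;\xi_j^t)$. We call $F=(F_j^t)$ a *stream*.

The constants $c,C>0$ may change from line to line. They depend only on $k$, as do those hidden in $\lesssim$ and $\asymp$, unless stated otherwise. We write $\|h\|_M^2=\langle h,Mh\rangle$, and $\mathbf 1_a$ for the indicator of node $a$. Matrices indexed by nodes act on each of the $d$ coordinates separately.

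### 2.2 Threat model

A set $V$ of honest-but-curious nodes attacks a victim $a\notin V$. Its view $\mathcal O(F)$ contains its own data and noise, the messages it receives, and the *schedule*: who was offline and which shares were lost in each round. This contains the view used in pairwise network differential privacy [7, 1].

Let $H$ be the connected component of $a$ in $\mathcal G-V$. We assume that it has $N\ge2$ nodes, which is automatic when $|V|=1$. Let $\mathcal L$ be its Laplacian, $\partial$ the set of its nodes adjacent to $V$, and $\Pi$ the diagonal projection onto $\partial$.

## 3 Zip-DL with Dropouts

### 3.1 Description

In each round, every node is offline independently with probability $q\le1/2$. We write $\chi_j=1$ if $j$ is online and $\chi_j=0$ otherwise. An offline node does nothing and keeps its model; we set $y_j=x_j$ for it.

> **Algorithm 1.** One round at an online node $j$, with stepsize $\gamma$, privacy parameter $\varsigma$ and $\sigma=\gamma\varsigma$.
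>
> 1. Compute $y_j=x_j-\gamma\nabla F_j^t(x_j)$.
> 2. For $i\in\Gamma_j$, draw $Y_{j\to i}\sim\mathcal N(0,\sigma^2I_d)$ and set $Z_{j\to i}=Y_{j\to i}-\frac1k\sum_{i'\in\Gamma_j}Y_{j\to i'}$.
> 3. Send $m_{j\to i}=y_j+Z_{j\to i}$ to each $i\in\Gamma_j$.
> 4. For each offline neighbor $i$, replace the missing $m_{i\to j}$ by $y_j$ with probability $\pi$, and by $m_{j\to i}$ otherwise.
> 5. Set $x_j\leftarrow\frac1k\sum_{i\in\Gamma_j}m_{i\to j}$.

In the first case of line 4 the share $Z_{j\to i}$ is *lost*. In the second it is *reclaimed*. With $\pi=1$ this is Zip-DL with the usual rule that a missing neighbor's weight goes to the node's own model. Choosing $\pi<1$ requires no extra message. The **leak rate** is $\ell=q\pi$.

### 3.2 Core properties

**Lemma 3.1.** *The update of an online node $j$ is*
$$x_j^{+}=y_j+\frac1k\sum_{i\sim j\text{ online}}(m_{i\to j}-m_{j\to i})-\frac1k\sum_{i:\ Z_{j\to i}\text{ lost}}Z_{j\to i}.\tag{1}$$
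*The noise added to the network average in one round has second moment $\nu\asymp\ell d\sigma^2/n$.*

**Definition 3.2.** For $\ell>0$ and $j\in H$, let
$$G(j)=\big((\mathcal L+\ell I)^{-1}\big)_{jj},\qquad \mathrm{crowd}(a,V)=\frac1{\ell\,G(a)}.$$

Thus $G(j)$ is the resistance from $j$ to ground when every edge of $H$ has conductance 1 and every node is grounded through conductance $\ell$.

**Lemma 3.3.** *Let $R$ be the largest effective resistance between two nodes of $H$.*

1. *We have $\max\{\frac1k,\frac1{\ell N}\}\le G(j)\le R+\frac1{\ell N}$ and $G(j)\lesssim\ell^{-1/2}+\frac1{\ell N}$.*
2. *Start a walk with generator $-\mathcal L$ from each node of $H$, and kill it at rate $\ell$. Then $\mathrm{crowd}(a,V)$ is the expected number of these walks that reach $a$.*
3. *For single attackers $v$, the maximum of $G(a)$ over all pairs $(a,v)$ is at most twice its maximum over adjacent pairs.*

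## 4 Convergence with Dropouts

### 4.1 Assumptions

**Assumption 4.1.** Each node draws i.i.d. samples, independently of the others. Each $F_j(\cdot\,;\xi)$ is $L$-smooth, and $f_j=\mathbb E_\xi F_j(\cdot\,;\xi)$ is $\mu$-strongly convex. At the minimizer $x^*$ of $\sum_jf_j$, the quantity $\Theta^2=\frac1n\sum_j\mathbb E\|\nabla F_j(x^*;\xi)\|^2$ is finite.

Let $W_t$ be the gossip matrix of round $t$, namely $I$ minus $1/k$ times the Laplacian of the online subgraph. Let $p$ be the largest number with $\mathbb E\|W_tz\|^2\le(1-p)\|z\|^2$ for all zero-sum $z$. Since $\mathcal G$ is connected, $p\gtrsim\lambda_2(\mathcal G)\gtrsim n^{-2}$.

Let $x^{\circ}$ be the run with $\varsigma=0$ and the same samples and schedule. We measure the damage done to the local models by
$$\mathrm{Err}=\max_{t\le T}\frac1n\sum_j\mathbb E\|x_j^t-x_j^{\circ t}\|^2 .$$

### 4.2 Convergence rate

**Theorem 4.2.** *Under Assumption 4.1, if $\gamma\le p\mu/(40L^2)$, the average model satisfies*
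$$\mathbb E\|\bar x^T-x^*\|^2\lesssim\|\bar x^0-x^*\|^2e^{-\gamma\mu T/8}+\frac{\gamma(\Theta^2+\ell d\varsigma^2)}{\mu n}+\frac{\gamma^2L^2}{\mu^2}\Big(\frac{d\varsigma^2}p+\frac{\Theta^2}{p^2}\Big).$$
*Moreover, on every instance,*
$$\frac{\gamma T}{1+2L\gamma T}\cdot\frac{\gamma\ell d\varsigma^2}{n}\lesssim\mathrm{Err}\lesssim\frac{\gamma\ell d\varsigma^2}{\mu n}+\frac{\gamma^2L^2d\varsigma^2}{\mu^2p}.$$

With $\gamma\asymp\ln T/(\mu T)$, lost shares contribute $\ell d\varsigma^2/(\mu^2nT)$ up to a logarithm. This is the term conjectured in [1].

## 5 Pairwise Network Differential Privacy

### 5.1 Assumptions and definitions

**Definition 5.1.** Streams $F,F'$ are *adjacent at $a$* if they agree at all other nodes and $\sup_{t,x}\|\nabla F_a^t(x)-\nabla F_a'^t(x)\|\le\Delta$.

We write $D_\alpha$ for the Rényi divergence of $\mathcal O(F)$ from $\mathcal O(F')$, with $D_1$ the Kullback–Leibler divergence. The run is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal O(F)\in E]\le e^\varepsilon\Pr[\mathcal O(F')\in E]+\delta$ for all events $E$ and all adjacent streams in the class considered. Upper bounds for fixed streams extend to sampled data by conditioning on the samples. This section assumes no convexity.

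### 5.2 Privacy as a transport problem

We run the algorithm on $F$ and on $F'$ with the same schedule, and shift the noise of the second run so that the attackers see no difference. On $H$, let $u_t=(x'^t-x^t)/(\gamma\Delta)$ and $e_t=(y'^t-y^t)/(\gamma\Delta)$. Then
$$e_t=u_t+b_t+\chi_a\mathbf 1_as_t,\tag{2}$$
where
$$b_t(j)=\chi_j\frac{\nabla F_j^t(x_j)-\nabla F_j^t(x_j')}{\Delta},\qquad s_t=\frac{\nabla F_a^t(x_a')-\nabla F_a'^t(x_a')}{\Delta}.$$
The vector $s_t$ is determined before round $t$, and $\|s_t\|\le1$. For $L$-smooth losses, $\|b_t\|\le\gamma L\|u_t\|$.

Let $\mathcal L_t$ be the Laplacian of the edges of $H$ with both ends online. Let $\omega_t(j)$ count the lost shares that $j$ addressed to nodes of $H$. Set
$$A_t=\mathcal L_t+\operatorname{diag}(\omega_t).$$
This is the electrical network of round $t$, in which each lost share is a unit resistor to ground.

**Lemma 5.2.** *Let $\psi_t:H\to\mathbb R^d$ depend on the rounds before $t$ and on the schedule of round $t$. The noise can be shifted so that the two views coincide and*
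$$u_{t+1}=e_t-A_t\psi_t,\qquad\text{at a cost}\qquad J_t\lesssim\|\psi_t\|_{A_t}^2+\|e_t\|^2_{\mathcal L_t+\Pi}.$$
*With $\rho=\frac{\Delta^2}{2\varsigma^2}\sum_tJ_t$, the following hold, also conditionally on the schedule.*

1. *$D_1\le\mathbb E\rho$.*
2. *If $\rho\le\bar\rho$ surely, then $D_\alpha\le\alpha\bar\rho$ for all $\alpha>1$.*
3. *If $\Pr[\rho>\bar\rho]\le\delta/2$, then the $(\varepsilon,\delta)$ inequality holds with $\varepsilon=\bar\rho+2\sqrt{\bar\rho\ln(2/\delta)}$.*

Shifting delivered shares only moves the discrepancy between nodes. Shifting a lost share removes it from the network.

### 5.3 Arbitrary schedules

Let $R_t$ be the resistance from $a$ to ground in the network $A_t$, with $R_t=0$ if $a$ is offline.

**Theorem 5.3.** *For every fixed schedule, every stepsize and arbitrary losses,*
$$D_\alpha\lesssim\frac{\alpha\Delta^2}{\varsigma^2}\sum_{t<T}R_t.$$
*If $\pi=1$ and some node of $H$ is offline in each round, then $D_\alpha\lesssim\alpha RT\Delta^2/\varsigma^2$.*

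For example, if $H$ is an expander then $R=O(1)$. One permanently crashed node of $H$ then allows $\varsigma^2\asymp T\Delta^2$ at a constant budget. Its neighbors add noise of second moment $\asymp d\sigma^2/n^2$ per round to the average, which is the order a trusted curator would add.

### 5.4 Random dropouts

Theorem 5.3 is vacuous when few shares are lost, or when the victim's online component is often cut off from them. Our main privacy result covers both situations.

**Theorem 5.4 (Upper bound).** *Let the losses be $L$-smooth, let $\ell>0$, and set*
$$B=G(a)\Big(1+\ell\,G(a)\sum_{j\in\partial}G(j)\Big).$$

1. *If $\gamma L\le c\ell^{3/2}$, then $D_1\lesssim TB\Delta^2/\varsigma^2$ for every $T$.*
2. *Let $\delta\le1/2$ and $\kappa=\ln(4T/\delta)$. If $\gamma L\le c\ell^{3/2}/\kappa$, the run is $\big(\bar\rho+2\sqrt{\bar\rho\ln(2/\delta)},\,\delta\big)$-private with*
$$\bar\rho=CB\,(T+\kappa^3\ell^{-6})\,\Delta^2/\varsigma^2 .$$

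*If $\ell\gtrsim N^{-2}$, then $B\lesssim|V|\,G(a)$.*

*Sketch of proof.* In each round we apply the potential that would drain the new discrepancy in the averaged network $\mathbb EA_t$. The actual network drains too much or too little, but the error has mean zero. We let it diffuse and drain it slowly through later lost shares. A quadratic Lyapunov function shows that little of it accumulates next to the attackers. ∎

**Theorem 5.5 (Lower bound).** *Let $V=\{v\}$ with $v$ adjacent to $a$.*

1. *If $\ell>0$ and $T\ge C/\ell$, some adjacent streams of linear losses have $D_1\gtrsim TG(a)\Delta^2/\varsigma^2$.*
2. *If $q=0$, then for every $T$ some adjacent streams of linear losses have $D_1\gtrsim T^2\Delta^2/(n\varsigma^2)$.*

For $\ell\gtrsim N^{-2}$ and small stepsizes, the worst-case loss to a neighbor is therefore $\asymp G(a)\Delta^2/\varsigma^2$ per round.

## 6 Privacy-Utility Tradeoff

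Fix $\mu$, $L$ and the training time $\tau=\gamma T$. In this section the constants may also depend on these three. Let $0<\varepsilon\le1$ and $0<\delta\le c\varepsilon^2$. We say that $\varsigma$ is *calibrated* if it is the infimum of the values that are $(\varepsilon,\delta)$-private for every victim, every single attacker and all $L$-smooth streams. Set
$$\mathrm{Err}_{\rm LDP}=\frac{d\Delta^2\ln(1/\delta)}{n\varepsilon^2},\qquad\mathrm{crowd}=\min_{a\ne v}\mathrm{crowd}(a,\{v\}).$$
Here $\mathrm{Err}_{\rm LDP}$ is the order of the error of Gaussian noise calibrated for LDP. A trusted curator achieves $\mathrm{Err}_{\rm LDP}/n$.

**Theorem 6.1.** *Let $\mathcal G$ be 2-connected and $\varsigma$ calibrated. On every instance satisfying Assumption 4.1:*

1. *If $q=0$, then $\mathrm{Err}\gtrsim\mathrm{Err}_{\rm LDP}$ for every $T$.*
2. *If $n^{-2}\le\ell\le1/2$ and $T$ exceeds a fixed polynomial in $n$ and $\ln(1/\delta)$, then*
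$$\mathrm{Err}\asymp\frac{\mathrm{Err}_{\rm LDP}}{\mathrm{crowd}}.$$

**Table 2: The crowd for $n^{-2}\le\ell\le1/2$.**

| Topology | Crowd | Curator-level error iff |
|---|---|---|
| every $\mathcal G-v$ an expander | $\min\{n,1/\ell\}$ | $\ell\lesssim1/n$ |
| square torus | $\min\{n,1/(\ell\ln(1/\ell))\}$ | $\ell\lesssim1/(n\ln n)$ |
| ring | $\ell^{-1/2}$ | $\ell\lesssim1/n^2$ |

At $\ell=n^{-2}$, Lemma 3.3 gives $G\asymp n$, and hence $\mathrm{crowd}\asymp n$, on every 2-connected graph.

**Corollary 6.2.** *In the setting of Theorem 6.1(2), for any $q\in[n^{-2},1/2]$, the choice $\pi=1/(qn^2)$ gives $\mathrm{Err}\asymp\mathrm{Err}_{\rm LDP}/n$.*

On a ring with $q=1/2$, the victim's online component has constant expected size. The victim still benefits from noise lost all around the ring.

**Remark 6.3 (Scope).** The lower bounds concern calibration over all streams, against an attacker who knows the schedule. Restricting to i.i.d. sampling might permit less noise. The term $\ell^{-6}$ in Theorem 5.4(2) is not optimized and makes the polynomial in Theorem 6.1 large. Theorems 5.3 and 5.4(1) hold at every horizon. We report no experiments.

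## 7 Related Work

**Cancelling noise.** Locally balanced perturbations appear in Gade and Vaidya [9]. GOPA [13] proves privacy by spreading the victim's change along a spanning tree, and Theorem 5.3 uses this idea with lost shares as the sink. DECOR [2] attains the curator's rate against a stronger adversary, who reads all links, using shared secrets and independent noise. Its accounting is per round, and its algebraic-connectivity bound reduces to LDP on a disconnected graph.

**Dropouts.** GOPA and Vithana et al. [15] treat uncancelled noise as a cost in accuracy. IncA [14] handles dropouts for a single mean estimate. It keeps undelivered messages at the sender, as our reclaiming rule does. Its authors also observe that a party who leaves stays protected by its own uncancelled noise. We know of no earlier bound on how much lost shares protect the other nodes during training. Secure aggregation with recovery rounds also tolerates dropouts at the curator's accuracy; Corollary 6.2 needs neither keys nor recovery.

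**Accounting for partial views.** Bellet et al. [4] express linear DL algorithms, including Zip-DL, as matrix mechanisms. Koskela and Kulkarni [11] give nearly tight bounds for independent noise. They note that the available adaptivity guarantee does not necessarily cover gradients evaluated at hidden states. Theorem 5.4 covers such gradients. Cyffers et al. [6] relate privacy to random-walk quantities for a token algorithm.

**Techniques.** Shifting noise to merge two executions underlies amplification by iteration [8] and shifted composition [3]. Second-moment Lyapunov operators are standard for random linear systems [5]. We use elementary facts on electrical networks [12], and Appendix C follows the mean and consensus decomposition of [10].

## 8 Conclusion

Lost shares give Zip-DL a way to discard the trace that a node's data leaves in the network. Their rate determines the privacy-utility tradeoff through one random-walk quantity, and the right rate matches a trusted curator on every 2-connected regular graph of bounded degree. The transition between $\ell=0$ and $\ell=n^{-2}$, the shortest sufficient horizon, and the dependence on the degree remain open.

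## References

[1] S. Biswas, D. Frey, R. Gaudel, A.-M. Kermarrec, D. Lerévérend, R. Pires, R. Sharma, F. Taïani. Low-Cost Privacy-Preserving Decentralized Learning. arXiv:2403.11795.

[2] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The Privacy Power of Correlated Noise in Decentralized Learning. ICML 2024.

[3] J. Altschuler, S. Chewi. Shifted Composition I: Harnack and Reverse Transport Inequalities. 2023.

[4] A. Bellet, E. Cyffers, D. Frey, R. Gaudel, D. Lerévérend, F. Taïani. Unified Privacy Guarantees for Decentralized Learning via Matrix Factorization. arXiv:2510.17480.

[5] O. Costa, M. Fragoso, R. Marques. *Discrete-Time Markov Jump Linear Systems.* Springer, 2005.

[6] E. Cyffers, A. Bellet, J. Upadhyay. Differentially Private Decentralized Learning with Random Walks. ICML 2024.

[7] E. Cyffers, M. Even, A. Bellet, L. Massoulié. Muffliato: Peer-to-Peer Privacy Amplification for Decentralized Optimization and Averaging. NeurIPS 2022.

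[8] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy Amplification by Iteration. FOCS 2018.

[9] S. Gade, N. Vaidya. Private Optimization on Networks. ACC 2018.

[10] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A Unified Theory of Decentralized SGD with Changing Topology and Local Updates. ICML 2020.

[11] A. Koskela, T. Kulkarni. Differential Privacy of Decentralized Learning: Centralized Rate Conditions and Nearly Tight Guarantees. arXiv:2505.19969.

[12] R. Lyons, Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[13] C. Sabater, A. Bellet, J. Ramon. An Accurate, Scalable and Verifiable Protocol for Federated Differentially Private Averaging. arXiv:2006.07218.

[14] C. Sabater, S. Ben Mokhtar, J. Ramon. Dropout-Robust Mechanisms for Differentially Private and Fully Decentralized Mean Estimation. PoPETs 2026(2).

[15] S. Vithana, V. Cadambe, F. Calmon, H. Jeong. Correlated Privacy Mechanisms for Differentially Private Distributed Mean Estimation. SaTML 2025.

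## A Privacy Proofs

### A.1 Proof of Lemma 5.2

The second run uses $Y'=Y+\gamma\Delta\zeta$. For an online $j\in H$ and a neighbor $i$, set
$$\zeta_{j\to i}=\begin{cases}\frac k2\big(\psi(j)-\psi(i)\big)-\frac12\big(e(j)-e(i)\big)&i\in H\text{ online},\\ k\psi(j)&i\in H\text{ and the share is lost},\\ -e(j)&i\in V\text{ online}.\end{cases}$$
Set $\zeta_{j\to j}=-\sum_{i\ne j}\zeta_{j\to i}$, and let all other shifts vanish. Each node's shifts sum to zero, so $Z'=Z+\gamma\Delta\zeta$.

Messages delivered to $V$ are equal in both runs. By induction, the runs agree outside $H$. On an online edge of $H$, the discrepancy of $(m_{i\to j}-m_{j\to i})/k$ is $\psi(i)-\psi(j)$, in units of $\gamma\Delta$. Equation (1) then gives $u_{t+1}=e_t-A_t\psi_t$. The cost $J_t=\|\zeta_t\|^2$ satisfies the stated bound.

Condition on the schedule and let
$$\Lambda=\frac{\gamma\Delta}{\sigma^2}\sum_t\langle\zeta_t,Y_t\rangle+\rho .$$
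Since $\zeta_t$ depends only on earlier Gaussians, $\mathbb E\exp\big(\lambda(\Lambda-\rho)-\lambda^2\rho\big)=1$ for all $\lambda$. Under the measure $e^{-\Lambda}\,d\!\Pr$, the variables $Y'$ are i.i.d. $\mathcal N(0,\sigma^2I_d)$. The common view thus has law $\mathcal O(F)$ under the original measure and law $\mathcal O(F')$ under the tilted one.

By data processing, $D_1\le\mathbb E\Lambda=\mathbb E\rho$. Taking $\lambda=\alpha-1$ gives part 2. A Chernoff bound gives $\Pr[\Lambda>\varepsilon,\ \rho\le\bar\rho]\le\delta/2$. Hence $\Pr[\Lambda>\varepsilon]\le\delta$, which gives part 3. ∎

### A.2 Proof of Theorem 5.3

Assume that every $R_t$ is finite. We maintain $u_t=0$, so that $b_t=0$ and $e_t=\chi_a\mathbf 1_as_t$. If $a$ is offline, take $\psi_t=0$. Otherwise $A_t$ is invertible on the online component of $a$, and we take $\psi_t=A_t^{-1}\mathbf 1_as_t$ there and zero elsewhere.

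Then $u_{t+1}=0$. Since $R_t=(A_t^{-1})_{aa}\ge1/k$, we have $J_t\lesssim R_t+1\lesssim R_t$. Apply Lemma 5.2(2).

For $\pi=1$, the network $A_t$ is $H$ with all its offline nodes identified with the ground. Rayleigh monotonicity gives $R_t\le R$. ∎

### A.3 Proof of Theorem 5.4

Let $\bar A=\mathbb EA_t=(1-q)^2\mathcal L+(1-q)\ell\operatorname{diag}(\deg_H)$. A tilde denotes a centered variable, as in $\tilde A=A_t-\bar A$. We use three facts.

- **(F1)** $0\preceq A_t\preceq2kI$, $\ \bar A\succeq\frac14(\mathcal L+\ell I)$, and $\bar A\succeq\frac\ell2I$.
- **(F2)** $\|\tilde{\mathcal L}_th\|_{\bar A^{-1}}\le2\|h\|_{\mathcal L}$. Indeed, $\tilde{\mathcal L}_t$ has edge weights in $[-1,1]$, so $\langle f,\tilde{\mathcal L}_th\rangle\le\|f\|_{\mathcal L}\|h\|_{\mathcal L}\le2\|f\|_{\bar A}\|h\|_{\mathcal L}$ for all $f$.
- **(F3)** $\operatorname{Cov}(\omega_t)\preceq C\ell I$. Each entry has variance at most $k^2\ell$, and entries at distance more than 2 are independent.

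For a small constant $\theta=\theta(k)\le1/(4k)$, let $\bar K=I-\theta\bar A$ and
$$\mathcal S(M)=\big(1+\tfrac{\theta\ell}4\big)\Big(\bar KM\bar K+2\theta^2\,\mathbb E[\tilde AM\tilde A]\Big).$$

**Lemma A.1.** *The series $Q_0=\sum_{r\ge0}\mathcal S^r(\bar A)$ and $Q_\partial=\sum_{r\ge0}\mathcal S^r(\Pi)$ converge, and*
$$Q_0\preceq CI,\qquad Q_\partial\preceq C\bar A^{-1},\qquad\operatorname{tr}Q_\partial\lesssim\sum_{j\in\partial}G(j).$$

*Proof.* By (F1),
$$\bar K^2+2\theta^2\mathbb E\tilde A^2\preceq I-2\theta\bar A+2\theta^2\mathbb EA_t^2\preceq I-\theta\bar A .$$
By (F1)–(F3),
$$\mathbb E\|\tilde Ah\|^2_{\bar A^{-1}}\le8\|h\|_{\mathcal L}^2+\frac4\ell\sum_j\operatorname{Var}(\omega_t(j))\,h(j)^2\lesssim\|h\|^2 .$$
For $\theta$ small, it follows that
$$\bar K\bar A^{-1}\bar K+2\theta^2\mathbb E[\tilde A\bar A^{-1}\tilde A]\preceq\bar A^{-1}-2\theta I+C\theta^2I\preceq\bar A^{-1}-\theta I.$$
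Using $\bar A\succeq\frac\ell2I$ to absorb the prefactor, we obtain
$$\mathcal S(I)\preceq I-\tfrac\theta2\bar A,\qquad\mathcal S(\bar A^{-1})\preceq\bar A^{-1}-\tfrac\theta2I .$$
The map $\mathcal S$ preserves the order $\preceq$. Telescoping gives $Q_0\preceq\frac2\theta I$ and $Q_\partial\preceq\sum_r\mathcal S^r(I)\preceq\frac2\theta\bar A^{-1}$. Finally, $\mathcal S$ is self-adjoint for the trace inner product, so
$$\operatorname{tr}Q_\partial=\operatorname{tr}\Big(\Pi\sum_r\mathcal S^r(I)\Big)\le\frac8\theta\sum_{j\in\partial}G(j).\qquad∎$$

Let $Q=Q_0+Q_\partial$. Then $Q=\bar A+\Pi+\mathcal S(Q)$ and $Q\preceq C\bar A^{-1}$. In particular $\|Q\|\lesssim1/\ell$.

**The potential.** Let $g=(1-q)\bar A^{-1}\mathbf 1_a$. The maximum principle and (F1) give $0\le g\le g(a)\le4G(a)$. Also,
$$\|g\|_{\mathcal L}^2+\ell\|g\|^2\le4\|g\|^2_{\bar A}\lesssim G(a).$$
Apply Lemma 5.2 with $\psi_t=\theta u_t+gs_t$. By (2),
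$$u_{t+1}=(I-\theta A_t)u_t+b_t+\varphi_ts_t,\qquad\varphi_t=\chi_a\mathbf 1_a-A_tg.\tag{3}$$
The vector $\varphi_t$ is centered and independent of the past. It splits as
$$\varphi_t=\tilde\chi_a\mathbf 1_a-\tilde{\mathcal L}_tg-\operatorname{diag}(\tilde\omega_t)g .$$
The first two terms have squared $Q$-norm $\lesssim G(a)$, by $Q\preceq C\bar A^{-1}$ and (F2). By (F3), the third has expected squared $Q$-norm at most
$$C\ell\sum_jg(j)^2Q_{jj}\lesssim\ell\|g\|^2+\ell g(a)^2\operatorname{tr}Q_\partial .$$
Hence $\mathbb E\|\varphi_t\|_Q^2\lesssim B$.

**Part 1.** Let $\mathbb E_t$ condition on the rounds before $t$. Write
$$u_{t+1}=\bar Ku_t+(\varphi_ts_t-\theta\tilde Au_t)+b_t .$$
The middle term is centered. Separating $b_t$ by Young's inequality with parameter $\theta\ell/4$ gives
$$\mathbb E_t\|u_{t+1}\|_Q^2\le\|u_t\|^2_{\mathcal S(Q)}+CB+C\ell^{-2}(\gamma L)^2\|u_t\|^2 .$$
If $\gamma L\le c\ell^{3/2}$, the last term is at most $\frac12\|u_t\|_{\bar A}^2$. Therefore
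$$\mathbb E_t\|u_{t+1}\|_Q^2\le\|u_t\|_Q^2-\tfrac12\|u_t\|^2_{\bar A+\Pi}+CB .$$
The cost satisfies $J_t\lesssim\|u_t\|^2_{A_t+\Pi}+\|b_t\|^2+\|g\|_{A_t}^2+1$, so $\mathbb E_tJ_t\lesssim\|u_t\|^2_{\bar A+\Pi}+B$. For a large enough constant $C_1$, the variable
$$X_t=J_t+C_1\big(\|u_{t+1}\|_Q^2-\|u_t\|_Q^2\big)$$
thus satisfies
$$\mathbb E_tX_t\le CB-\ell\|u_t\|^2.\tag{4}$$
Since $u_0=0$, we have $\sum_tJ_t\le\sum_tX_t$. Lemma 5.2(1) proves part 1.

**Part 2.** Let $\kappa\ge2$ and $\gamma L\le c\ell^{3/2}/\kappa$. Surely $\|\varphi_t\|^2\lesssim1+\|g\|^2\lesssim B/\ell$. As $0\preceq I-\theta A_t\preceq I$,
$$\mathbb E\|(I-\theta A_t)u\|^\kappa\le\|u\|^{\kappa-2}\langle u,\bar Ku\rangle\le(1-\tfrac{\theta\ell}2)\|u\|^\kappa .$$
Minkowski's inequality applied to (3) gives
$$(\mathbb E\|u_{t+1}\|^\kappa)^{1/\kappa}\le\big(1-\tfrac{\theta\ell}{4\kappa}\big)(\mathbb E\|u_t\|^\kappa)^{1/\kappa}+C\sqrt{B/\ell}.$$
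By Markov's inequality, $\Pr[\|u_t\|>U]\le e^{-\kappa}$ for $U^2=C\kappa^2B\ell^{-3}$.

Let $I_t$ be the indicator of $\|u_t\|\le U$. Surely $|X_t|\lesssim\ell^{-1}(\|u_t\|^2+B/\ell)$. On $\{I_t=1\}$, Hoeffding's lemma and (4) give
$$\ln\mathbb E_te^{\lambda X_t}\le\lambda\big(CB-\ell\|u_t\|^2\big)+C\lambda^2\ell^{-2}U^2\big(\|u_t\|^2+B/\ell\big).$$
For $\lambda=c\ell^3/U^2$, the right side is at most $C\lambda B$. So $\sum_tI_tX_t\le CTB+\kappa/\lambda$ except with probability $e^{-\kappa}$. Altogether,
$$\Pr\Big[\sum_tJ_t>CB(T+\kappa^3\ell^{-6})\Big]\le(T+1)e^{-\kappa}.\tag{5}$$
Take $\kappa=\ln(4T/\delta)$ and apply Lemma 5.2(3).

Finally, if $\ell\gtrsim N^{-2}$, Lemma 3.3 gives $\ell G(a)G(j)\lesssim1$ for all $j$, and $|\partial|\le k|V|$. ∎

### A.4 Proof of Theorem 5.5

We work in one coordinate. Let $F\equiv0$ and $F_a'^t(x)=-\Delta s_tx$, with $|s_t|\le1$ to be chosen. By (1), on $H$,
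$$x^{t+1}=P_ty^t+\eta_t+f_t,\qquad P_t=I-\mathcal L_t/k .$$
Here $f_t(j)=(m_{v\to j}-m_{j\to v})/k$ on the online edges at $v$, and the attacker knows it. The term $\eta_t$ collects the remaining noise terms of (1).

**A statistic.** Let $w_t\in[-2,2]$ depend on the schedule and vanish unless $a$ and $v$ are both online. Define
$$h_T=0,\qquad h_t=P_th_{t+1}+w_t\mathbf 1_a .$$
Telescoping gives
$$\sum_t\big(w_tm^t_{a\to v}-\langle h_{t+1},f_t\rangle\big)-\langle h_0,x^0\rangle=\sum_t\big(\langle h_t,y^t-x^t\rangle+\langle h_{t+1},\eta_t\rangle+w_tZ^t_{a\to v}\big).$$
The attacker can compute the left side. Given the schedule, it is Gaussian with the same variance under both streams. Its two means differ by $\gamma\Delta\mathcal X$. Since $\operatorname{Cov}Z\preceq\sigma^2I$, its variance is $\lesssim\sigma^2\mathcal W$. Here
$$\mathcal X=\sum_t\chi_a^ts_th_t(a),\qquad\mathcal W=T+\sum_t\Big(\|h_{t+1}\|_{\mathcal L}^2+\sum_{j\text{ loses a share at }t}h_{t+1}(j)^2\Big).$$
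By data processing and Cauchy–Schwarz,
$$D_1\gtrsim\frac{\Delta^2}{\varsigma^2}\,\mathbb E\frac{\mathcal X^2}{\mathcal W}\ge\frac{\Delta^2}{\varsigma^2}\frac{(\mathbb E\mathcal X)^2}{\mathbb E\mathcal W}.\tag{6}$$
We also use two elementary bounds, the first of which follows from $\mathcal L_t\preceq2(k-1)I$:
$$\|P_th\|^2\le\|h\|^2-\tfrac2{k^2}\|h\|^2_{\mathcal L_t},\qquad|(P_th)(a)-h(a)|\le\|h\|_{\mathcal L}.\tag{7}$$

**Part 2.** Take $s_t=w_t=1$, so that $h_t=\sum_{r<T-t}P^r\mathbf 1_a$. The matrix $P$ is symmetric and stochastic, so $(P^{2r})_{aa}\ge1/n$. Hence $\mathcal X\ge\max\{T,T^2/(4n)\}$. By (7),
$$\|h_t\|^2\le\|h_{t+1}\|^2-\tfrac2{k^2}\|h_{t+1}\|_{\mathcal L}^2+2h_t(a).$$
Summing gives $\mathcal W\lesssim\mathcal X$. Thus $\mathcal X^2/\mathcal W\gtrsim T^2/n$.

**Part 1.** Let $\beta=\ell/(8k)$, $p_0=(1-q)^2$ and $M_t=\sum_jh_t(j)$. Going backward in time, choose
$$w_t=\chi_a^t\chi_v^t\,(s_t-\beta M_{t+1}).$$
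Since $M_t=M_{t+1}+w_t$, induction gives $|M_t|\le1/\beta$ and $|w_t|\le2$. The vector $h_{t+1}$ is independent of the schedule of round $t$. Define
$$\mathcal E=\sum_t\mathbb E\|h_{t+1}\|^2_{\mathcal L+\ell I},\qquad\mathcal U=\sum_ts_t\,\mathbb Eh_{t+1}(a).$$
Then $\mathbb E\mathcal W\lesssim T+\mathcal E$.

*The signal dominates the energy.* Condition on $h=h_{t+1}$ and write $M=M_{t+1}$. By (7) and Young's inequality,
$$\mathbb E\|h_t\|^2\le\|h\|^2-\frac{p_0}{k^2}\|h\|_{\mathcal L}^2+2p_0(s_t-\beta M)h(a)+C .$$
Let $\Psi_t=\|h_t-M_t\mathbf 1_a\|^2_{\mathcal L^+}$, where $\mathcal L^+$ is the pseudoinverse. We have $h_t-M_t\mathbf 1_a=(h-M\mathbf 1_a)-\mathcal L_th/k$. Also $\|\mathcal L_th\|_{\mathcal L^+}\le\|h\|_{\mathcal L}$, by the argument of (F2). Therefore
$$\mathbb E\Psi_t\le\Psi_{t+1}-\frac{2p_0}k\big(\|h\|^2-Mh(a)\big)+\frac1{k^2}\|h\|_{\mathcal L}^2 .$$
Add $k\beta$ times this inequality to the previous one. The terms $Mh(a)$ cancel, and $p_0/k^2-\beta/k\ge1/(8k^2)$. Summing over $t$ gives
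$$c\,\mathcal E\le2p_0\,\mathcal U+CT.\tag{8}$$
By (7) and (8),
$$\mathbb E\mathcal X\ge(1-q)\,\mathcal U-\sqrt{T\mathcal E}-2T\ge c\,\mathcal E-CT.\tag{9}$$

*The energy is large.* Take $s_t=\sin(\ell t)$. Its sums over intervals are at most $4/\ell$ in absolute value. We have
$$\mathbb EM_t=p_0\sum_{r=t}^{T-1}(1-p_0\beta)^{r-t}s_r,$$
so Abel summation gives $\beta|\mathbb EM_t|\le1/6$. Hence, for $T\ge C/\ell$,
$$\sum_ts_t\,\mathbb Ew_t\ge p_0\big(T/2-C/\ell-T/6\big)\gtrsim T .$$
Now let $g=(\mathcal L+\ell I)^{-1}\mathbf 1_a$, so that $g(a)=\|g\|^2_{\mathcal L+\ell I}=G(a)$. The recursion for $h$ gives
$$w_tG(a)=\langle g,h_t-h_{t+1}\rangle+\tfrac1k\langle g,\mathcal L_th_{t+1}\rangle .$$
Multiply by $s_t$ and sum by parts, using $s_0=0$, $h_T=0$ and $|s_t-s_{t-1}|\le\ell$. This yields
$$TG(a)\lesssim\sum_{t\ge1}\mathbb E\big[\ell\|g\|\|h_t\|+\|g\|_{\mathcal L}\|h_t\|_{\mathcal L}\big]\le\sqrt{G(a)\,T\,\mathcal E}.$$
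So $\mathcal E\gtrsim TG(a)$. If $G(a)$ exceeds a large constant, then (9) gives $\mathbb E\mathcal X\gtrsim\mathcal E$, while $\mathbb E\mathcal W\lesssim\mathcal E$. Equation (6) concludes.

*Bounded $G(a)$.* Take the $s_t$ to be independent uniform signs. As $h_{t+1}$ does not depend on $s_t$, the average of $\mathcal U$ over the signs is $0$, and that of $\mathbb E\mathcal X$ is $p_0T$. By (8), the average of $\mathbb E\mathcal W$ is $\lesssim T$. By Cauchy–Schwarz, some fixed signs give $\mathbb E[\mathcal X^2/\mathcal W]\gtrsim T\gtrsim TG(a)$. ∎

### A.5 Proof of Theorem 6.1

Suppose that, on a set of schedules of probability at least a constant, the attacker has a Gaussian statistic whose mean shifts by at least $z$ standard deviations. Its log-likelihood ratio then exceeds $2\varepsilon$ with conditional probability at least $\Pr[\mathcal N(0,1)\ge2\varepsilon/z]$. So $(\varepsilon,\delta)$-privacy requires
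$$\delta\gtrsim(1-e^{-\varepsilon})\Pr[\mathcal N(0,1)\ge2\varepsilon/z].$$
For $\delta\le c\varepsilon^2$, this probability must be at most $\sqrt\delta$. Hence
$$z^2\lesssim\varepsilon^2/\ln(1/\delta).\tag{10}$$

**Part 1.** Appendix A.4 gives $z^2\gtrsim T^2\Delta^2/(n\varsigma^2)$. By (10), $d\sigma^2\gtrsim\tau^2\,\mathrm{Err}_{\rm LDP}$. The fresh noise of one round already gives $\mathrm{Err}\ge d\sigma^2(k-1)/k^2$.

**Part 2.** Here $N=n-1$ and $B\asymp G(a)$. Let $G^*=1/(\ell\cdot\mathrm{crowd})$. Once $T$ exceeds a polynomial in $n$ and $\ln(1/\delta)$, the stepsize $\gamma=\tau/T$ meets the conditions of Theorems 4.2 and 5.4. We may also assume $T\ge\kappa^3\ell^{-6}$ and $\gamma\le\ell p/n$. We claim that
$$\varsigma^2\asymp TG^*\Delta^2\ln(1/\delta)/\varepsilon^2.\tag{11}$$

The upper bound follows from Theorem 5.4(2). For the lower bound, Lemma 3.3(3) provides adjacent nodes $a,v$ with $G(a)\ge G^*/2$. Take the streams of Appendix A.4 for this pair, and let $\mathcal I=\mathcal X^2/\mathcal W$. Then $\mathbb E\mathcal I\gtrsim TG^*$.

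These losses are linear, so $b_t=0$ and the costs in Appendix A.3 depend on the schedule alone. Lemma 5.2(1), applied conditionally, gives $\mathcal I\lesssim\sum_tJ_t$. Moreover, (5) now holds for all $\kappa\ge2$, and integrating it gives $\mathbb E\mathcal I^2\lesssim(TG^*)^2$. By the Paley–Zygmund inequality, $\mathcal I\gtrsim TG^*$ with constant probability. So (10) applies with $z^2\asymp TG^*\Delta^2/\varsigma^2$, which proves (11).

Theorem 4.2 now gives $\mathrm{Err}\asymp\gamma\ell d\varsigma^2/n\asymp\ell G^*\,\mathrm{Err}_{\rm LDP}$. ∎

## B Proofs of the Core Properties

**Lemma 3.1.** Subtract the identity $y_j=\frac1k\sum_im_{j\to i}$ from line 5 of Algorithm 1. The self-message and the reclaimed shares contribute zero, and a lost share contributes $-Z_{j\to i}/k$. This is (1).

The edge terms of (1) cancel when summed over $j$. A sum of $r\le k-1$ shares of one node has variance $\sigma^2r(1-r/k)\asymp\sigma^2r$ per coordinate, and $\mathbb Er=(k-1)(1-q)\ell$. Given the schedule, different nodes' shares are independent. Hence $\nu\asymp\ell d\sigma^2/n$. ∎

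**Lemma 3.3.** We use the formula $G(j)=\max_hh(j)^2/\|h\|^2_{\mathcal L+\ell I}$.

1. The test functions $\mathbf 1_j$ and $1$ give the lower bounds. A connected set of $r$ nodes containing $j$ has a node $i$ with $|h(i)|\le\|h\|/\sqrt r$. For this node, $|h(j)-h(i)|\le\sqrt{\min\{r,R\}}\,\|h\|_{\mathcal L}$. So $G(j)\le\min\{r,R\}+1/(\ell r)$. Take $r=N$, and then $r=\min\{N,\lceil\ell^{-1/2}\rceil\}$.

2. By the strong Markov property, $((\mathcal L+\ell I)^{-1})_{ja}=\Pr_j[\text{reach }a]\,G(a)$. The column sums to $1/\ell$.

3. Write $G^v$ for the value in $\mathcal G-v$ and $G^\varnothing$ for the value in $\mathcal G$. The walks in these two graphs agree until they reach a neighbor of $v$. By symmetry of the Green's function, $G^v(a)\le G^\varnothing(a)+\max_{j\sim v}G^v(j)$. The variational formula gives $G^\varnothing(a)\le G^{v'}(a)$ for any neighbor $v'$ of $a$. ∎

**Table 2.** The first row follows from Lemma 3.3(1) with $R=O(1)$. For the ring, the same lemma bounds $G$ from above, and a tent function of width $\ell^{-1/2}$ bounds it from below. On the torus, the Fourier expansion gives $G^\varnothing\asymp\ln(1/\ell)+1/(\ell n)$. Deleting $v$ changes this by a constant factor only, because a test function extends to $v$ by copying a neighbor's value, which multiplies its energy by $O(1)$.

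## C Convergence Rate

We prove both claims of Theorem 4.2 together. Let $z^t$ be either the constant vector $x^*$ or the noise-free run. In the second case, set $\Theta=0$ below. The difference $\mathsf d^t=x^t-z^t$ satisfies
$$\mathsf d^{t+1}=W_t(\mathsf d^t+b)+\eta,\qquad b_j=-\gamma\chi_j\big(\nabla F_j^t(x_j)-\nabla F_j^t(z_j)\big).$$
In the first case, $b_j$ has the additional term $-\gamma\chi_j\nabla F_j^t(x^*)$. The network average of these terms is centered, with second moment at most $\gamma^2\Theta^2/n$. The noise $\eta$ is centered given the past, the samples and the schedule. It satisfies $\mathbb E\|\eta_j\|^2\le d\sigma^2$ and $\mathbb E\|\bar\eta\|^2=\nu$.

Let $r_t=\mathbb E\|\bar{\mathsf d}^t\|^2$ and $\Xi_t=\frac1n\sum_j\mathbb E\|\mathsf d_j^t-\bar{\mathsf d}^t\|^2$, so that $\Xi_0=0$. Inserting $\nabla f_j(z_j+\bar{\mathsf d})$ gives
$$\langle\bar{\mathsf d},\nabla f_j(x_j)-\nabla f_j(z_j)\rangle\ge\frac\mu2\|\bar{\mathsf d}\|^2-\frac{L^2}{2\mu}\|\mathsf d_j-\bar{\mathsf d}\|^2 .$$
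Also $\mathbb E\|\bar b\|^2\le2\gamma^2L^2(r_t+\Xi_t)+2\gamma^2\Theta^2/n$. Since $q\le1/2$,
$$r_{t+1}\le\Big(1-\frac{\gamma\mu}4\Big)r_t+\frac{2\gamma L^2}\mu\Xi_t+\frac{2\gamma^2\Theta^2}n+\nu .$$
The matrix $W_t$ is independent of $\mathsf d^t$ and has norm 1. Young's inequality with parameter $p/2$ gives
$$\Xi_{t+1}\le\Big(1-\frac p2\Big)\Xi_t+\frac{6\gamma^2}p\big(L^2(r_t+\Xi_t)+\Theta^2\big)+d\sigma^2.\tag{12}$$
Let $\lambda=16\gamma L^2/(\mu p)$. For $\gamma\le p\mu/(40L^2)$, the two recursions combine into
$$r_{t+1}+\lambda\Xi_{t+1}\le\Big(1-\frac{\gamma\mu}8\Big)(r_t+\lambda\Xi_t)+\nu+\frac{2\gamma^2\Theta^2}n+\lambda\Big(d\sigma^2+\frac{6\gamma^2\Theta^2}p\Big).$$
Unrolling and using Lemma 3.1 proves the first claim.

When $z$ is the noise-free run, $r_0=0$ and $\mathrm{Err}=\max_t(r_t+\Xi_t)$. By (12), $\max_t\Xi_t\lesssim\max_tr_t+d\sigma^2/p$, which gives the upper bound on $\mathrm{Err}$.

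For the lower bound, Cauchy–Schwarz gives $r_{t+1}\ge r_t-2\gamma L\,\mathrm{Err}+\nu$. Hence $\mathrm{Err}\ge r_T\ge T\nu-2\gamma LT\,\mathrm{Err}$, that is, $\mathrm{Err}\ge T\nu/(1+2\gamma LT)$. ∎
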